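# Diffusions with many constraints: Hydrodynamic limit, fluctuations and large deviations of a tethered bead-rod chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected diffusion of Ciccotti, Lelièvre and Vanden-Eijnden as the number $N$ of constraints tends to infinity, for Kramers' chain of $N$ rigid rods in $\mathbb R^d$, $d\ge2$. The chain is tethered at one end, free-draining, and carried by a smooth flow. Its rods interact through a smooth potential of finite range along the chain, with or without the Fixman potential. We prove that, from every initial configuration, the chain follows a nonlinear heat equation whose stress is the mean force of the end-to-end vector, and we obtain the path large deviation principle. For initial laws at bounded relative entropy from a local equilibrium with $H^1$ tension, the entropy stays bounded uniformly in $N$ on finite time intervals, and the error has the optimal order $N^{-1/2}$. If the initial fluctuations also converge, the fluctuations converge in finite-dimensional distributions to the solution of a linear stochastic heat equation. The constraints disappear from the limiting noise. For the freely jointed chain, rigid and soft constraints give the same linear force law but different nonlinear ones.

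## 1 Introduction

Molecular models often live on a manifold $\Sigma=\{q_1=\dots=q_N=0\}$. Ciccotti, Lelièvre and Vanden-Eijnden [5] showed that a Boltzmann-Gibbs distribution on $\Sigma$ is sampled by the diffusion

$$dX_t=P(X_t)\big(-\nabla V_\gamma(X_t)+b\big)\,dt+\sqrt2\,P(X_t)\circ dW_t \tag{1.1}$$

with $b=0$. Here $P$ is the orthogonal projector on the tangent space, the temperature is one, and

$$V_\gamma=V+\tfrac{1-\gamma}{2}\ln\det G,\qquad G_{ij}=\nabla q_i\cdot\nabla q_j .$$

The value $\gamma=1$ describes rigid constraints. The value $\gamma=0$, which adds the Fixman potential, describes soft constraints of infinite stiffness. The same authors proved that time averages of the constraining force give the gradient of the free energy, the *mean force*.

These results concern equilibrium and a fixed $N$. In applications $N$ is large, and the mean force is then used as the force law of a coarse model far from equilibrium. The classical example is Kramers' chain [18], with beads $x_0=0,x_1,\dots,x_N\in\mathbb R^d$ and

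$$q_i(x)=|x_i-x_{i-1}|-1/N,$$

in a flow $b$ that need not be a gradient. Polymer rheology replaces its rods by entropic springs whose force law is the mean force [19, 2]. Is this replacement correct? Which mobility and which noise does the coarse model have? Does the choice between rigid and soft constraints still matter?

We answer these three questions. Let $F$ be the free energy per rod of the end-to-end vector. The chain converges to the solution $r(t,s)$, $0\le s\le 1$, of

$$\partial_tr=\partial_s\sigma+b(t,r),\qquad \sigma=\nabla F(\partial_sr),\qquad r(t,0)=0,\quad\sigma(t,1)=0. \tag{1.2}$$

Its small and large fluctuations are those obtained by formally adding $\sqrt{2/N}$ times an $\mathbb R^d$-valued space-time white noise to (1.2). Thus, although $P$ removes a fraction $1/d$ of all directions, the constraints survive only through $F$.

### 1.1 Summary of the main results

Section 2 defines $F$. For the freely jointed chain, Proposition 2.3 shows that the rigid and soft force laws agree to first order at zero extension but are different. Proposition 2.5 provides the main tool: a vector field tangent to $\Sigma$ that transports the local equilibria exactly and lies within $N^{-1/2}$ of a prescribed macroscopic velocity.

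Section 3 treats arbitrary initial configurations, fully stretched ones included. Theorem 3.1 gives the convergence to (1.2) and the large deviation principle. Corollary 3.2 identifies the force transmitted along the chain with the mean force, out of equilibrium.

Section 4 treats initial laws close in entropy to a local equilibrium with $H^1$ tension. Theorem 4.1 bounds the relative entropy uniformly in $N$, and Theorem 4.2 gives the nonequilibrium central limit theorem.

The equilibrium estimates are proved in Appendices A, B and C. We do not treat hydrodynamic interactions, or excluded volume between beads that are far apart along the chain.

### 1.2 Comparison with other approaches

Entropic springs go back to Kuhn and Grün [19], and the difference between rigid and soft bonds is discussed in [10, 15]. The analysis of constrained dynamics [5, 26, 14, 23] and of effective dynamics for reaction coordinates [21] concerns a fixed number of constraints or coordinates. The continuum limit of a rod chain in [17] is static. We know of no earlier rigorous derivation of (1.2) from the constrained dynamics.

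Chains of *extensible* springs are Ginzburg-Landau models. For scalar ones, the hydrodynamic limit is proved in [13, 25], for deterministic initial data in [22], the large deviations in [9, 1], and the nonequilibrium fluctuations in [4]. These works use a local generator and product invariant measures. Here the mobility contains $G^{-1}$, which couples all the beads and has entries of order $N$ at straight configurations. The rigid invariant measure also has an interaction of infinite range.

We use Yau's relative entropy [25]. The idea of deducing fluctuations from an entropy bound of order one is due to Jara and Menezes [16]. Comparison in $L^2$ by monotonicity is used in [11], and the control approach to large deviations in [1]. Our transport field is a Stein kernel (see [20]) and plays the role of the escorting field of [24]. What is specific to our proof is identity (1.4) below. Together with that field, it removes the need for block estimates and for any bound on the mobility.

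### 1.3 Main assumptions and notations

We fix $d\ge2$, $\gamma\in\{0,1\}$, $T>0$ and a smooth $b:[0,T]\times\mathbb R^d\to\mathbb R^d$. In (1.1), $b$ stands for $(b(t,x_i))_{1\le i\le N}$, and $N\geq3$. The rod directions $u_i=N(x_i-x_{i-1})$ belong to the unit sphere $\mathbb S$, and

$$V=\sum_{i=m+1}^NU(u_{i-m},\dots,u_i)$$

for a fixed $m\ge1$ and a smooth $U$. Bending and torsion potentials have this form, and $U=0$ is the freely jointed chain. Equation (1.1) describes a chain of unit rods after lengths are divided by $N$ and times by $N^2$.

Put $c_i=u_i\cdot u_{i+1}$ and $\theta_i=(1-c_i^2)^{1/2}$. The matrix $G$ is tridiagonal, with $G_{11}=1$, $G_{ii}=2$ for $i\geq2$, and $G_{i,i+1}=-c_i$. Let $du$ be the uniform probability on $\mathbb S^N$. By [5] and the co-area formula, (1.1) with $b=0$ is reversible with respect to

$$d\mu\propto(\det G)^{\gamma/2}e^{-V}du. \tag{1.3}$$

The density $d\mu/du$ lies between $e^{-CN}$ and $e^{CN}$ (Lemma A.1).

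We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2([0,1];\mathbb R^d)$. A vector $(v_1,\dots,v_N)$ is identified with the step function equal to $v_i$ on $((i-1)/N,i/N]$. Then $P(x)$ becomes an orthogonal projector of $L^2$. The vector of cell averages of $\phi\in L^2$ is $\bar\phi$. A prime denotes $\partial_s$ and a dot denotes $\partial_t$. We set

$$\mathcal V=\{\phi\in H^1:\phi(0)=0\},\qquad \mathcal K=\{r\in\mathcal V:|r'|\le1\}.$$

The set $\mathcal K$ is compact, and its uniform and $L^2$ topologies agree. The polygon $\hat x(s)=\int_0^su$ belongs to $\mathcal K$ and is within $1/N$ of $x$.

Let $(Jv)_i=N^{-1}\sum_{j\le i}v_j$, with adjoint $(J^*g)_j=N^{-1}\sum_{i\ge j}g_i$. Then $x=Ju$, and the tangent vectors are the $Jv$ with $v_j\perp u_j$. Let $\nabla_\Sigma$ be the Euclidean surface gradient and $\partial_j$ the gradient in $u_j\in\mathbb S$. For any smooth $\Gamma$,

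$$\partial_j\Gamma=(\mathrm{Id}-u_j\otimes u_j)\,(J^*\nabla_\Sigma\Gamma)_j, \tag{1.4}$$

and $J^*g$ varies slowly:

$$|(J^*g)_j|\le\|g\|,\qquad|(J^*g)_i-(J^*g)_j|\le\sqrt{|i-j|/N}\,\|g\|. \tag{1.5}$$

We also consider (1.1) with $b$ replaced by a field $a(t,x)\in L^2$ that is smooth on each of finitely many closed time intervals. For $t>0$, the law of $X_t$ has a smooth positive density $f_t$ with respect to $\mu$, and

$$\frac d{dt}\mathbf E\,\Gamma(X_t)=N\,\mathbf E\langle\nabla_\Sigma\Gamma,v_t\rangle,\qquad v_t=Pa-\nabla_\Sigma\ln f_t. \tag{1.6}$$

Relative entropy is denoted by $H(\pi|\nu)$. The *entropy inequality* is $\int\Gamma\,d\pi\le H(\pi|\nu)+\ln\int e^\Gamma d\nu$. A variable $\xi$ is *sub-Gaussian with parameter* $M$ if $\mathbf Ee^{\lambda(\xi-\mathbf E\xi)}\le e^{\lambda^2M^2}$ for all real $\lambda$. The constants $C,c>0$ and $\kappa\in(0,1)$ may change from line to line and never depend on $N$. Finally, $\mathcal F_i$ is the σ-field generated by $u_1,\dots,u_i$. It is trivial for $i\le0$ and equals $\mathcal F_N$ for $i\ge N$.

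## 2 The free energy of a long chain

We define $F$ in Section 2.1, solve (1.2) in Section 2.2, and compare the two kinds of constraints in Section 2.3. Section 2.4 introduces the transport field.

### 2.1 Definition

For forces $\eta\in(\mathbb R^d)^N$, consider the probability

$$d\nu_\eta\propto\exp\Big(\sum_j\eta_j\cdot u_j\Big)d\mu,$$

with expectation $\mathbf E_\eta$ and covariance matrices $C_{ij}=\mathrm{Cov}_\eta(u_i,u_j)$.

**Proposition 2.1** *The limit $\Lambda(\sigma)=\lim N^{-1}\ln\int e^{N\sigma\cdot x_N}d\mu$ exists, is smooth on $\mathbb R^d$, and has a positive definite Hessian. Its Legendre transform $F$ is finite exactly on the open unit ball, where $\nabla F=(\nabla\Lambda)^{-1}$. If $\max_j|\eta_j|\le R$, then, with constants depending on $R$, $|C_{ij}|\le C\kappa^{|i-j|}$ and*

$$|\mathbf E_\eta u_j-\nabla\Lambda(\eta_j)|+\Big|\sum_iC_{ij}-\nabla^2\Lambda(\eta_j)\Big|\le C\epsilon_j,\qquad \epsilon_j=\kappa^j+\kappa^{N-j}+\sum_i\kappa^{|i-j|}|\eta_i-\eta_j|. \tag{2.1}$$

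The proof is in Appendix B. By the Gärtner-Ellis theorem, $F$ is the rate function of $x_N$ under $\mu$, that is, the free energy per rod of this reaction coordinate.

### 2.2 The limit equation

Let $r_0\in\mathcal K$ and $k\in L^2(0,T;L^2)$. A *solution with added force $k$* is a path $r\in C([0,T];\mathcal K)$ starting from $r_0$, with $\sqrt t\,\dot r\in L^2(0,T;L^2)$, such that for a.e. $t$

$$\dot r=\sigma'+b(t,r)+k,\qquad r'=\nabla\Lambda(\sigma),\qquad\sigma\in H^1,\quad\sigma(1)=0. \tag{2.2}$$

We call $r_0$ *regular* if $r_0'=\nabla\Lambda(\sigma_0)$ for some $\sigma_0\in H^1$ with $\sigma_0(1)=0$.

**Lemma 2.2** *There is a unique solution, and it depends continuously on $(r_0,k)$. If $r_0$ is regular and $k=0$, then*

$$\sup_t\|\sigma'\|<\infty,\qquad\int_0^T\|\dot\sigma\|^2dt<\infty,\qquad\|\sigma'\|_{H^1}\le C(1+\|\dot\sigma\|). \tag{2.3}$$

**Proof:** The functional equal to $\int_0^1F(r')$ on $\mathcal K$ and to $+\infty$ elsewhere is convex and lower semicontinuous on $L^2$, and its domain is dense in $\mathcal K$. For $\sigma(1)=0$, the function $-\sigma'$ is a subgradient at $r$ if and only if $r'$ minimizes $\int(F(p)-\sigma\cdot p)$, that is, $r'=\nabla\Lambda(\sigma)$.

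By [3, Theorem 3.6], the gradient flow of such a functional, with an $L^2$ forcing and an initial value in the closure of the domain, has a unique solution with $\sqrt t\,\dot r\in L^2(0,T;L^2)$. The distance between two solutions grows at most by the time integral of the distance between their forcings. A fixed point argument and Gronwall's lemma then handle $b$ and give continuity.

Let $r_0$ be regular and $k=0$. Comparison with the constant path gives $\|r_h-r_0\|\le Ch$. Moreover,

$$\tfrac12\tfrac d{dt}\|r_{t+h}-r_t\|^2+\langle\nabla\Lambda(\sigma_{t+h})-\nabla\Lambda(\sigma_t),\sigma_{t+h}-\sigma_t\rangle\le C\|r_{t+h}-r_t\|^2+Ch^2.$$

Hence $\|\dot r\|$ is bounded, and so are $\|\sigma'\|$ and $\sup|\sigma|$. The second term is therefore at least $c\|\sigma_{t+h}-\sigma_t\|^2$, which gives the bound on $\dot\sigma$. Finally, $\sigma''=\nabla^2\Lambda(\sigma)\dot\sigma-\nabla b\,r'$. ∎

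### 2.3 Rigid and soft constraints

Take $U=0$ and index $\Lambda$ and $F$ by $\gamma$. Then $\Lambda_0(\sigma)=\ln\int_{\mathbb S}e^{\sigma\cdot u}du$. For $d=3$, $\nabla F_0$ is the inverse Langevin law of [19].

**Proposition 2.3** *For $U=0$, both free energies equal $\frac d2|p|^2+o(|p|^2)$ near $0$. On the other hand, as $|p|\to1$, $F_1(p)-F_0(p)$ tends to a limit that is at least $\frac{d-1}{2d}\ln2$. In particular, $\nabla F_1\ne\nabla F_0$.*

**Proof:** Both measures are invariant under rotations and under each change $u_i\to-u_i$. So $\sum u_i$ is centred with covariance $N\,\mathrm{Id}/d$, which proves the first claim.

We have $\Lambda_1-\Lambda_0=\ell-\ell(0)$, where $\ell(\sigma)=\lim N^{-1}\ln\mathbf E\sqrt{\det G}\geq0$ and the $u_i$ are independent with density proportional to $e^{\sigma\cdot u}$. In the notation of Lemma A.1, $\det G=\prod(1+y_i)$ with $y_{i+1}\ge\theta_i^2$. Jensen's inequality gives

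$$\ell(0)\ge\tfrac12\int\ln(1+\theta_1^2)\,du\ge\tfrac{d-1}{2d}\ln2.$$

Summing $y_{i+1}\le y_i-y_i^2/2+\theta_i^2$ gives $\sum y_i^2\le2\sum\theta_i^2$. So, for $\varepsilon>0$ and $e=\sigma/|\sigma|$,

$$\ln\det G\le\sum y_i\le\varepsilon N+\frac1{2\varepsilon}\sum\theta_i^2\le\varepsilon N+\frac4\varepsilon\sum(1-e\cdot u_i).$$

Hence $\ell(\sigma)\to0$ as $|\sigma|\to\infty$. We conclude with $\ell(0)-\ell(\nabla F_0(p))\le F_1(p)-F_0(p)\le\ell(0)$. ∎

### 2.4 A tangent field which transports the local equilibria

**Lemma 2.4** *Let $\max_j|\eta_j|\le R$. There are $d\times d$ matrices $\tau_{ij}$, measurable in $(\eta,u)$ and with range orthogonal to $u_i$, that have the following properties. The constants depend on $R$.*

*(i) $|\tau_{ij}|\le C\kappa^{|i-j|}$, and $\mathbf E_\eta[\Gamma\,(u_j-\mathbf E_\eta u_j)]=\sum_i\mathbf E_\eta[\tau_{ij}^T\partial_i\Gamma]$ for smooth $\Gamma$.*

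*(ii) For each $j$ and $n\ge2$ there are an interval $B\subset(j-n,j+n]$ and a function $R_{j,n}$ with $|R_{j,n}|\le C\kappa^n$ such that*

$$\mathbf E_\eta\big[\Gamma\,(u_j-\mathbf E_\eta u_j-R_{j,n})\,\big|\,u_{B^c}\big]=\sum_{i\in B}\mathbf E_\eta\big[\tau_{ij}^T\partial_i\Gamma\,\big|\,u_{B^c}\big].$$

*Moreover, $\sum_{i\in B}\tau_{ij}$ is uniformly within $Cn^{-1/4}$ of a function of $u_{j-n},\dots,u_{j+n}$.*

*(iii) For every $k$ and $\psi\in(\mathbb R^d)^N$, the components of $\sum_{i\le k}\sum_j\tau_{ij}\psi_j$ are sub-Gaussian under $\nu_\eta$ with parameter $C(\sum|\psi_j|^2)^{1/2}$. So is $\sum_j\psi_j\cdot u_j$.*

If $U=0$ and $\gamma=0$, then $\nu_\eta$ is a product. One takes $\tau_{ij}=0$ for $i\ne j$ and solves a divergence equation on one sphere, and (iii) is Hoeffding's inequality. The general case is proved in Appendix C.

For $\sigma\in H^1$, we call $\nu_{\bar\sigma}$ the *local equilibrium* with tension $\sigma$.

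**Proposition 2.5** *Let $\|\sigma\|_{H^1}\le R$ and $r(s)=\int_0^s\nabla\Lambda(\sigma)$. Let $\phi\in\mathcal V$ and $\psi=\nabla^2F(r')\phi'$. There is a bounded tangent field $\mathcal T_\phi$ on $\Sigma$ such that, for smooth $\Gamma$,*

$$\mathbf E_{\bar\sigma}\big[\Gamma\,\langle\psi,u-\mathbf E_{\bar\sigma}u\rangle\big]=\mathbf E_{\bar\sigma}\langle\mathcal T_\phi,\nabla_\Sigma\Gamma\rangle. \tag{2.4}$$

*For every probability $\pi$ on $\Sigma$, with $H=H(\pi|\nu_{\bar\sigma})$ and $C$ depending on $R$,*

$$\int\|\mathcal T_\phi-\phi\|^2d\pi\le C\|\phi'\|^2\,\frac{1+H}N,\qquad\int\|x-r\|^2d\pi\le C\,\frac{1+H}N. \tag{2.5}$$

*Finally, $\|\mathbf E_{\bar\sigma}u-r'\|_{L^1}\le C/N$.*

**Proof:** For $\eta=\bar\sigma$ we have $\sum|\eta_{j+1}-\eta_j|\le R$, so $\sum\epsilon_j\le C$. The last claim follows from (2.1).

Set $\mathcal T_\phi=J\big((\sum_j\tau_{ij}\bar\psi_j)_i\big)$. Then (2.4) follows from (1.4) and Lemma 2.4 (i). Taking $\Gamma$ linear in $u_i$ in (i) shows that $\mathbf E_{\bar\sigma}\tau_{ij}=C_{ij}$. By (2.1),

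$$\mathbf E_{\bar\sigma}(\mathcal T_\phi)_k=\frac1N\sum_{j\le k}\nabla^2\Lambda(\bar\sigma_j)\bar\psi_j+O\Big(\frac1N\sum_j(\epsilon_j+\kappa^{|j-k|})|\bar\psi_j|\Big).$$

Since $\phi'=\nabla^2\Lambda(\sigma)\psi$ and $|\sigma-\bar\sigma|\le RN^{-1/2}$, we get $|\mathbf E_{\bar\sigma}\mathcal T_\phi(s)-\phi(s)|\le CN^{-1/2}\|\phi'\|$ for all $s$. By (iii), the components of $\mathcal T_\phi(s)$ are sub-Gaussian with a parameter of the same size. Jensen's inequality in $s$ yields

$$\mathbf E_{\bar\sigma}\exp\big(cN\|\mathcal T_\phi-\phi\|^2/\|\phi'\|^2\big)\le2,$$

and the entropy inequality gives the first bound in (2.5). The second follows in the same way from the last claim and (iii). ∎

## 3 The limit from an arbitrary configuration

Let $\mathcal I(r)=\frac14\int_0^T\|k\|^2dt$ if $r$ solves (2.2) from $r_0$ with added force $k$. Let $\mathcal I(r)=+\infty$ if there is no such $k$.

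**Theorem 3.1** *Let $X$ solve (1.1) from deterministic configurations that converge to $r_0\in\mathcal K$. Then $\hat X$ satisfies the large deviation principle in $C([0,T];\mathcal K)$, with speed $N$ and good rate function $\mathcal I$.*

*Moreover, for every $\varepsilon>0$ there is $c>0$ such that, for $N$ large and for all $x\in\Sigma$,*

$$\mathbf P_x\Big(\sup_{t\le T,\ s\le1}|\hat X_t(s)-r(t,s)|>\varepsilon\Big)\le e^{-cN}, \tag{3.1}$$

*where $r$ solves (1.2) from $\hat x$.*

As in [5], define the constraining force $Y$ by $dX=(-\nabla V_\gamma+b)\,dt+\sqrt2\,dW+dY$ and $Y_0=0$. The time integral of the internal force transmitted across rod $j$ is

$$S_j(t)=-\frac1N\sum_{i\ge j}\Big(Y_i(t)-\int_0^t\nabla_{x_i}V_\gamma\,dt'\Big).$$

For the rigid freely jointed chain, write $dY=-N\sum_j\nabla q_j\,d\lambda_j$. Then $S_j=\int_0^tu_j\,d\lambda_j$ involves only the Lagrange multiplier of that rod.

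**Corollary 3.2** *If the initial configurations converge to $r_0$, and $r$ solves (1.2) from $r_0$, then, in probability and uniformly in $j$ and $t\le T$,*

$$S_j(t)-\lim_{\delta\downarrow0}\int_\delta^t\nabla F\big(\partial_sr(t',j/N)\big)\,dt'\longrightarrow0 .$$

The proofs are given at the end of this section. They rely on three lemmas. In the first and the third, $X$ starts from a deterministic point and has a general field $a$, as in (1.6). We put

$$K=\mathbf E\int_0^T\|a\|^2dt,\qquad h_t=\frac1NH(f_t\mu|\mu),\qquad I_t=\mathbf E\|\nabla_\Sigma\ln f_t\|^2 .$$

**Lemma 3.3** *Let $L(t)=\ln(2+1/t)$. Uniformly in the initial configuration,*

$$h_t+\int_t^TI\le C(L(t)+K),\qquad\mathbf E\|X_t-X_0\|^2\le Ct(L(t)+K).$$

*For bounded $K$, the functions $t\mapsto(\mathbf E\|X_t-z\|^2)^{1/2}$ are equicontinuous on $[0,T]$, uniformly in $N$ and $z\in L^2$.*

**Proof of Lemma 3.3:** Ultracontractivity of the heat semigroup on $\mathbb S$ gives logarithmic Sobolev inequalities with defect [6, Theorem 2.2.3]. After tensorization they read, for probability densities $\rho$ on $\mathbb S^N$ and $0<\varepsilon\le1$,

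$$\int\rho\ln\rho\,du\le\varepsilon\sum_j\int|\partial_j\ln\rho|^2\rho\,du+CN\ln(2/\varepsilon).$$

Take $\rho=f_t\,d\mu/du$. By (1.4), (1.5) and Lemma A.1 (d), the sum is at most $CN(1+I_t)$. The choice $\varepsilon=1/(1+I_t)$ gives $h_t\le C\ln(2+I_t)$.

By (1.6), the function $y(t)=h_t-\frac12\int_0^t\mathbf E\|a\|^2$ satisfies

$$\dot y\le-\tfrac12I_t\le1-\tfrac12e^{y/C}.$$

Hence $-K/2\le y(t)\le CL(t)$, which proves the first bound. Summing over dyadic time intervals gives $\int_0^t\sqrt I\le C\sqrt{t(L(t)+K)}$. By (1.6) again, the derivative of $(\mathbf E\|X_t-z\|^2)^{1/2}$ is at most $\sqrt{I_t}+(\mathbf E\|a\|^2)^{1/2}$ in absolute value. The other claims follow. ∎

The next lemma is static. By (1.4), any density $f$ has the logarithmic derivatives of a chain pulled by a slowly varying random force $w$. The lemma says that the rods respond monotonically to this force.

**Lemma 3.4** *Let $\varepsilon>0$. The following holds for $N\ge N(\varepsilon)$, every smooth positive probability density $f$ with respect to $\mu$, and every $\sigma\in L^2$. With expectations taken under $f\mu$, put $w=J^*\nabla_\Sigma\ln f$ and $I=\mathbf E\|\nabla_\Sigma\ln f\|^2$. Then*

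$$\mathbf E\langle u-\nabla\Lambda(\sigma),w-\sigma\rangle\ge-\varepsilon(1+I+\|\sigma\|^2).$$

**Proof of Lemma 3.4:** Fix $R>0$ and $2\le n\le N$. Put $w_j^\pm=\mathbf E[w_j|\mathcal F_{j\pm n}]$. We first show that

$$\mathbf E\|w^+-w^-\|^2\le C\sqrt{n/N}\,I. \tag{3.2}$$

Split the indices into groups of about $M=\sqrt{nN}$ consecutive ones. Within a group, replace each $w_j$ by one of them, $w_{j_0}$. By (1.5), the mean square error is at most $CIM/N$. By orthogonality of martingale increments,

$$\sum_j\mathbf E\big|\mathbf E[w_{j_0}|\mathcal F_{j+n}]-\mathbf E[w_{j_0}|\mathcal F_{j-n}]\big|^2\le2n\,\mathbf E|w_{j_0}|^2\le2nI.$$

So the left side of (3.2) is at most $C(M/N+n/M)I$, as claimed.

Now apply Lemma 2.4 (ii) with a constant force $\eta_i\equiv\lambda$, $|\lambda|\le R$, and with $\Gamma=f\exp(-\lambda\cdot\sum u_i)$. By (1.4) and (2.1),

$$\mathbf E[u_j|u_{B^c}]-\nabla\Lambda(\lambda)=\mathbf E\Big[\sum_{i\in B}\tau_{ij}^T(w_i-\lambda)\,\Big|\,u_{B^c}\Big]+O(\kappa^n+\kappa^j+\kappa^{N-j}).$$

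Since $w_j^-$ is a function of $u_{B^c}$, we may take $\lambda=w_j^-$ on the event $|w_j^-|\le R$.

Condition on $\mathcal F_{j-n}$. Replace $w_i$ by $w_j$ using (1.5), and replace $\sum_{i\in B}\tau_{ij}$ by its $\mathcal F_{j+n}$-measurable approximation. After this, $w_j$ can be replaced by $w_j^+$ without error, and (3.2) applies. The event $|w_j^-|>R$ has probability at most $I/R^2$. Therefore the vectors $\delta_j=\mathbf E[u_j|\mathcal F_{j-n}]-\nabla\Lambda(w_j^-)$, which are bounded by $2$, satisfy

$$\mathbf E\|\delta\|^2\le\Big(\frac4{R^2}+C_R\,n^{-1/2}+C_R\sqrt{n/N}\Big)(1+I). \tag{3.3}$$

Finally,

$$\begin{aligned}\mathbf E\langle u-\nabla\Lambda(\sigma),w-\sigma\rangle={}&\mathbf E\langle u-\nabla\Lambda(\sigma),w^+-w^-\rangle+\mathbf E\langle\delta,w^--\sigma\rangle\\&+\mathbf E\langle\nabla\Lambda(w^-)-\nabla\Lambda(\sigma),w^--\sigma\rangle .\end{aligned}$$

The last term is nonnegative because $\Lambda$ is convex. We bound the first two by (3.2) and (3.3), choosing $R$, then $n$, then $N$ large. ∎

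**Lemma 3.5** *Suppose that $K$ stays bounded and $X_0\to r_0$. Let $\tilde r$ solve (2.2) from $r_0$, with tension $\tilde\sigma$ and total forcing $\tilde a=\partial_t\tilde r-\tilde\sigma'$. Then, uniformly in $t\le T$,*

$$\tfrac12\mathbf E\|X_t-\tilde r_t\|^2\le\mathbf E\int_0^t\langle X-\tilde r,a-\tilde a\rangle\,dt'+o(1).$$

**Proof of Lemma 3.5:** By Lemma 3.3, an initial interval $[0,\delta]$ contributes an amount whose upper limit in $N$ tends to $0$ with $\delta$. On $[\delta,T]$, the quantities $h_t$, $\int I$ and $\int\|\tilde\sigma'\|^2$ are bounded. By (1.6), the derivative of the left side is

$$\mathbf E\langle X-\tilde r,Pa-\tilde a\rangle-\mathbf E\langle X-\tilde r,\nabla_\Sigma\ln f+\tilde\sigma'\rangle .$$

Up to a uniform error $O(1/N)$, the function $X-\tilde r$ equals both $J(u-\overline{\tilde r'})$ and the primitive of $u-\tilde r'$. The second scalar product is therefore

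$$\langle u-\nabla\Lambda(\tilde\sigma),w-\tilde\sigma\rangle+O\big(N^{-1}(\|\nabla_\Sigma\ln f\|+\|\tilde\sigma'\|)\big),$$

and Lemma 3.4 applies.

It remains to remove $P$. Let $g$ be a step function normal to $\Sigma$, with $\|g\|=1$. Each $(J^*g)_j$ is parallel to $u_j$, so

$$\theta_j|(J^*g)_j|\le|(J^*g)_j-(J^*g)_{j+1}|=|g_j|/N.$$

Let $\mathcal N$ be the number of $j$ with $\theta_j\le\varepsilon$. With (1.5), we get $\|J^*g\|^2\le(\varepsilon N)^{-2}+(1+\mathcal N)/N$. By duality,

$$\|(\mathrm{Id}-P)(X-\tilde r)\|^2\le C(\varepsilon N)^{-2}+C(1+\mathcal N)/N.$$

Under $du$ the $\theta_j$ are independent, and $\theta_j\le\varepsilon$ has probability $O(\varepsilon)$. The entropy inequality gives $\mathbf E\mathcal N/N\le(h_t+C)/\ln(1/\varepsilon)$. So $\mathbf E\|(\mathrm{Id}-P)(X-\tilde r)\|^2\to0$ uniformly on $[\delta,T]$, and $Pa$ may be replaced by $a$. ∎

**Proof of Theorem 3.1:** We use a standard consequence of Girsanov's theorem. Let $\Psi$ be a finite sum of smooth functions of $X$ at fixed times. The path law $\mathbf Q\propto e^{-N\Psi}\mathbf P$ is a Doob transform, with an additional piecewise smooth tangent drift $\beta$, and

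$$-\frac1N\ln\mathbf Ee^{-N\Psi}=\mathbf E_{\mathbf Q}\Big[\Psi+\frac14\int\|\beta\|^2dt\Big]. \tag{3.4}$$

*Exponential tightness.* This step holds for any bounded field $a$, any starting time and any starting point. Take $\Psi=-\lambda\|X_t-X_0\|^2$ with $\lambda=c/(tL(t))$ and $c$ small. By (3.4) and Lemma 3.3, $\mathbf Ee^{-N\Psi}\le e^{CN}$. So, for $t\le\delta$,

$$\mathbf P(\|X_t-X_0\|\ge\varepsilon)\le p:=\exp\Big(CN-\frac{cN\varepsilon^2}{\delta L(\delta)}\Big).$$

By the strong Markov property, the probability of moving by $2\varepsilon$ before time $\delta$ is at most $p/(1-p)$ when $p<1$. A union bound over time intervals and the compactness of $\mathcal K$ give exponential tightness. By [7, Theorem 4.1.11 and Lemma 1.2.18], it remains to prove both bounds for small balls around a path $r$.

*Lower bound.* Let $r$ solve (2.2). By Lemma 2.2, we may assume that $k$ is smooth. For the process with $a=b(t,X)+k$, Lemma 3.5 and Gronwall's lemma give $\mathbf E\|X_t-r_t\|^2\to0$. By tightness, its path converges to $r$ in probability. Its relative entropy with respect to the law of (1.1) is

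$$\frac N4\mathbf E\int_0^T\|Pk\|^2dt\le N\mathcal I(r).$$

By the entropy inequality, every neighbourhood of $r$ has probability at least $e^{-N\mathcal I(r)-o(N)}$ under (1.1).

*Upper bound.* Suppose that

$$\lim_{\delta\to0}\limsup_N\frac1N\ln\mathbf P\big(\sup_t\|X_t-r_t\|\le\delta\big)=-\alpha>-\infty.$$

Along a subsequence, there are $\delta_N\to0$ for which these probabilities are at least $e^{-N\alpha-o(N)}$. Take

$$\Psi=\frac1{N\delta_N}\sum_{i=1}^N\|X_{iT/N}-r_{iT/N}\|^2.$$

Then (3.4) is at most $\alpha+o(1)$. By the equicontinuity in Lemma 3.3, $\sup_t\mathbf E_{\mathbf Q}\|X_t-r_t\|^2\to0$. Along a further subsequence, $\mathbf E_{\mathbf Q}\beta$ converges weakly in $L^2(0,T;L^2)$ to some $k$ with $\frac14\int\|k\|^2\le\alpha$.

Let $\tilde r$ be the solution with added force $k$. Passing to the limit in Lemma 3.5 under $\mathbf Q$ gives

$$\tfrac12\|r_t-\tilde r_t\|^2\le\int_0^t\langle r-\tilde r,b(t',r)-b(t',\tilde r)\rangle\,dt'.$$

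So $r=\tilde r$ and $\mathcal I(r)\le\alpha$. This proves the large deviation principle.

If (3.1) failed along some sequence of configurations, we could extract a subsequence converging in $\mathcal K$. The corresponding solutions converge by Lemma 2.2, and the good rate function $\mathcal I$ vanishes only at their limit. This contradicts the upper bound. ∎

**Proof of Corollary 3.2:** By the definition of $Y$,

$$S(t)=-J^*\Big(X_t-X_0-\int_0^tb\,dt'-\sqrt2\,W_t\Big).$$

By Doob's inequality in $j$ and in $t$, the noise term is uniformly of order $N^{-1/2}$. By Theorem 3.1, the rest converges uniformly to $-\int_s^1\big(r_t-r_0-\int_0^tb\big)$. By (2.2), this equals $\lim_{\delta\downarrow0}\int_\delta^t\sigma(t',s)\,dt'$. ∎

## 4 Sharp estimates near local equilibrium

In this section $r_0$ is regular, $(r,\sigma)$ solves (1.2), and $X$ solves (1.1) with a random initial condition. Let $g_t$ be the density of the law of $X_t$ with respect to $\nu_t=\nu_{\bar\sigma(t)}$. Let $H_t=\mathbf E\ln g_t(X_t)$ be its relative entropy, which is not divided by $N$.

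### 4.1 The entropy estimate

**Theorem 4.1** *There is a constant $C$, independent of $N$ and of the initial law, such that*

$$\sup_{t\le T}\Big(H_t+N\,\mathbf E\|X_t-r_t\|^2\Big)+N\int_0^T\mathbf E\|\nabla_\Sigma\ln g_t\|^2dt\le C(1+H_0).$$

**Proof:** Put $\sigma^\sharp_i=N(\bar\sigma_{i+1}-\bar\sigma_i)$, with $\bar\sigma_{N+1}=0$. For $i<N$, this is an average of $\sigma'$ over two cells, and $|\sigma^\sharp_N|\le\sup|\sigma'|$. By (2.3),

$$\sqrt N\,\|\sigma^\sharp-\sigma'\|+N\|\sigma^\sharp-\sigma'\|_{L^1}\le C(1+\|\dot\sigma\|). \tag{4.1}$$

Since $\sum\bar\sigma_j\cdot u_j=-\sum\sigma_i^\sharp\cdot x_i$, the velocity in (1.6) is

$$v=P(\dot r+\Omega)-\nabla_\Sigma\ln g,\qquad\Omega=b(t,X)-b(t,r)+\sigma^\sharp-\sigma'. \tag{4.2}$$

The time derivative of $\ln(d\nu_t/d\mu)$ is $N\langle\dot\sigma,u-\mathbf E_{\bar\sigma}u\rangle$, and $\dot\sigma=\nabla^2F(r')\dot r'$. We apply (2.4) with $\phi=\dot r$ and $\Gamma=g$. As $\nabla_\Sigma\ln g$ is tangent, the projector drops out:

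$$\dot H=-N\,\mathbf E\|\nabla_\Sigma\ln g\|^2+N\,\mathbf E\langle\Omega+\dot r-\mathcal T_{\dot r},\nabla_\Sigma\ln g\rangle .$$

Young's inequality, (2.5) and (4.1) give

$$\dot H+\frac N2\mathbf E\|\nabla_\Sigma\ln g\|^2\le C(1+\|\dot\sigma\|^2)(1+H).$$

We also have $\limsup_{t\downarrow0}H_t\le H_0$. Indeed, the relative entropy with respect to the diffusion started from $\nu_0$ does not increase, and the density of that diffusion with respect to $\nu_t$ tends to one uniformly. We conclude by Gronwall's lemma, (2.3) and (2.5). ∎

### 4.2 Gaussian fluctuations

Put $Z^N_t=\sqrt N(X_t-r_t)$ and $A=\nabla^2F(r')$. Let $\mathcal W$ be a cylindrical Wiener process on $L^2$, and consider

$$dZ=\big((AZ')'+\nabla b(t,r)Z\big)dt+\sqrt2\,d\mathcal W,\qquad Z(t,0)=0,\quad AZ'(t,1)=0. \tag{4.3}$$

We define its solution by duality. For $t_1\le T$ and $\phi_{t_1}\in\mathcal V$, solve backward in time

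$$\dot\phi+\psi'+\nabla b(t,r)^T\phi=0,\qquad\psi=A\phi',\qquad\phi(t,0)=\psi(t,1)=0. \tag{4.4}$$

Then $\langle\phi_{t_1},Z_{t_1}\rangle=\langle\phi_0,Z_0\rangle+\sqrt2\int_0^{t_1}\langle\phi_t,d\mathcal W_t\rangle$.

**Theorem 4.2** *Assume that $\sup_NH_0<\infty$. Assume also that there is a random $Z_0\in L^2$ such that $\langle\phi,Z_0^N\rangle\to\langle\phi,Z_0\rangle$ in law for every $\phi\in\mathcal V$. Then the finite-dimensional distributions of $(\langle\phi,Z^N_t\rangle)_{\phi\in\mathcal V,\,t\le T}$ converge to those of (4.3), with $\mathcal W$ independent of $Z_0$.*

The limit is nondegenerate for $t>0$, so the order $N^{-1/2}$ in Theorem 4.1 cannot be improved.

**Proof:** We first check the regularity of $\phi$. Multiplying (4.4) by $\dot\phi$ gives

$$\|\dot\phi\|^2-\tfrac12\tfrac d{dt}\langle A\phi',\phi'\rangle\le C\|\dot\sigma\|\,\|\phi'\|\sup|\psi|+C\|\phi\|\,\|\dot\phi\|,$$

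where $\sup|\psi|\le\|\psi'\|\le\|\dot\phi\|+C\|\phi\|$. This computation is justified by first smoothing $A$ in time. By Gronwall's lemma, $\|\phi'\|$ is bounded and $\dot\phi,\psi'\in L^2(0,t_1;L^2)$.

Let $\Gamma=\exp(\mathrm i\langle\phi_t,Z_t^N\rangle)$, so that $\nabla_\Sigma\Gamma=\mathrm iN^{-1/2}\Gamma P\phi$. By (1.6),

$$\frac d{dt}\mathbf E\Gamma=\mathrm i\,\mathbf E\big[\Gamma\big(\langle\dot\phi,Z^N\rangle+\sqrt N\langle\phi,v-\dot r\rangle\big)\big]. \tag{4.5}$$

Below, $\simeq$ means equality up to a term of order $N^{-1/2}$ in $L^1(dt\otimes\mathbf P)$. With $Q=\mathrm{Id}-P$, (4.2) gives

$$\langle\phi,v-\dot r\rangle=\langle\phi,\Omega\rangle-\langle Q\phi,\Omega+Q\dot r\rangle-\langle\phi-\mathcal T_\phi,\nabla_\Sigma\ln g\rangle-\langle\mathcal T_\phi,\nabla_\Sigma\ln g\rangle .$$

Since $\mathcal T_\phi$ is tangent, $\|Q\phi\|\le\|\phi-\mathcal T_\phi\|$, and likewise for $\dot r$. By (2.5), (4.1) and Theorem 4.1, the second and third terms are each a product of two factors of order $N^{-1/2}$. For the first term, Taylor's formula and (4.1) give $\sqrt N\langle\phi,\Omega\rangle\simeq\langle\phi,\nabla b\,Z^N\rangle$.

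For the last term, apply (2.4) to $g\Gamma$:

$$\begin{aligned}-\sqrt N\,\mathbf E[\Gamma\langle\mathcal T_\phi,\nabla_\Sigma\ln g\rangle]&=-\sqrt N\,\mathbf E[\Gamma\langle\psi,u-\mathbf E_{\bar\sigma}u\rangle]+\mathrm i\,\mathbf E[\Gamma\langle\mathcal T_\phi,\phi\rangle]\\&\simeq\mathbf E[\Gamma\langle\psi',Z^N\rangle]+\mathrm i\|\phi\|^2\,\mathbf E\Gamma .\end{aligned}$$

Here we used $\|\mathbf E_{\bar\sigma}u-r'\|_{L^1}\le C/N$, an integration by parts and (2.5). By (4.4), equation (4.5) becomes $\frac d{dt}\mathbf E\Gamma\simeq-\|\phi\|^2\,\mathbf E\Gamma$. Hence, for $t_0\le t_1$,

$$\mathbf Ee^{\mathrm i\langle\phi_{t_1},Z^N_{t_1}\rangle}=e^{-\int_{t_0}^{t_1}\|\phi\|^2dt}\;\mathbf Ee^{\mathrm i\langle\phi_{t_0},Z^N_{t_0}\rangle}+O(N^{-1/2}). \tag{4.6}$$

This argument only needs a bound on $H_{t_0}$. Such a bound persists if the path law is reweighted by a factor with values in $[1,3]$ that depends on the path up to time $t_0$. By the Markov property and linearity, (4.6) remains true with any uniformly bounded function of that past inside both expectations. Induction on the number of times gives the joint characteristic functions of (4.3). ∎

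## A Some identities for the determinant

Let $D_I$ be the principal minor of $G$ on an interval $I$, with $D_\emptyset=1$. Put $\vartheta_i(y)=1-c_i^2/(1+y)$, and define

$$y_1=0,\quad y_{i+1}=\vartheta_i(y_i),\qquad z_N=1,\quad z_i=\vartheta_i(z_{i+1}).$$

**Lemma A.1**

*(a) The map $\vartheta_i$ sends $[0,1]$ into $[\theta_i^2,1]$. The image of $[0,1]$ under a composition of $n$ such maps has diameter at most $\min(1/(n+1),\prod c_i^2)$.*

*(b) $\det G=\prod(1+y_i)\in[1,2^N]$.*

*(c) For $k\le i<l$, the factor $D_{[k,l]}/(D_{[k,i]}D_{[i+1,l]})$ of the cut at $i$ lies in $[\theta_i^2,1]$. It is at least $1/(n+1)$ if one of the two pieces has at most $n$ sites and does not contain the site $1$.*

*(d) $\sum_j|\partial_j\ln\det G|^2\le16N$.*

**Proof:** If $|y-\tilde y|=\delta$, then $|\vartheta_i(y)-\vartheta_i(\tilde y)|\le c_i^2\delta/(1+\delta)$, which gives (a). The numbers $1+y_i$ are the pivots of Gaussian elimination, which gives (b).

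The factor in (c) equals

$$1-\frac{c_i^2}{(1+y)(1+z)}, \tag{A.1}$$

where $1+y$ and $1+z$ are the last pivots of the two pieces, each eliminated towards the cut. Here $y,z\in[0,1]$. In a piece of length $n$ without the site $1$, the recursion starts from the value $1$. Since $\vartheta_i(y)\ge y/(1+y)$, it ends at a value at least $1/n$. This proves (c).

By (A.1), $|\partial\ln\det G/\partial c_i|\le2/(z_{i+1}+\theta_i^2)$. The gradients of $c_i$ in $u_i$ and in $u_{i+1}$ have norm $\theta_i$. Since $z_i=(z_{i+1}+\theta_i^2)/(1+z_{i+1})$,

$$\frac{\theta_i^2}{(z_{i+1}+\theta_i^2)^2}\le\frac1{z_{i+1}}-\frac1{z_{i+1}+\theta_i^2}\le\frac1{z_{i+1}}-\frac1{z_i}+1 .$$

The sum over $i$ is at most $N$, and (d) follows. ∎

## B Decay of correlations

In this appendix and the next, $\max|\eta_j|\le R$ and $\mathbf E=\mathbf E_\eta$. We write osc for the oscillation of a function and Lip for its Lipschitz constant.

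**Lemma B.1**

*(a) The density of $u_{i+1}$ given $\mathcal F_i$ lies between $c\theta_i$ and $C$. In particular, $\mathbf E[\,|c_i|^{1/2}\,|\,\mathcal F_i]\le\kappa$.*

*(b) If $i<j$ and $\Gamma$ depends only on $u_j,\dots,u_N$, then $\operatorname{osc}\mathbf E[\Gamma|\mathcal F_i]\le C\kappa^{j-i}\sup|\Gamma|$.*

*(c) For an interval $B\ni j$, we have $|\mathbf E[u_j|u_{B^c}]-\mathbf Eu_j|\le C\kappa^{\operatorname{dist}(j,B^c)}$.*

**Proof of Lemma B.1:** The variables $\zeta_i=(u_{i-m+1},\dots,u_i,y_i)\in\mathbb S^m\times[0,1]$ form a Markov chain, where rods of nonpositive index are given arbitrary values. For any value of $\zeta_i$, the future rods have density proportional to

$$\varpi=\prod_{j>i}(1+y_j)^{\gamma/2}e^{\eta_j\cdot u_j-U_j}.$$

Here $U_j$ is the term of $V$ that ends at $j$, or $0$ if there is none. By (A.1), $\prod_{j>i}(1+y_j)$ lies between $\theta_i^2D_{[i+2,N]}$ and $2D_{[i+2,N]}$. So the law of the future lies between $c\theta_i$ and $C$ times a probability $du_{i+1}\otimes\pi$ that does not depend on $\zeta_i$. This proves (a). It also shows that the future rods from any two states can be coupled so that they coincide with probability at least $c$.

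We now use the argument of Doeblin and Fortet [8]. We have $|\nabla_{\zeta_i}y_j|\le C\prod_{i<k<j}c_k^2$, which has conditional mean at most $C\kappa^{j-i}$. Hence $\mathbf E[\,|\nabla_{\zeta_i}\ln\varpi|\,|\,\zeta_i]\le C$. For $Kg=\mathbf E[g(\zeta_{i+n})|\zeta_i]$, differentiation and the coupling give

$$\operatorname{Lip}Kg\le C\operatorname{osc}g+C\kappa^n\operatorname{Lip}g,\qquad\operatorname{osc}Kg\le(1-c)\operatorname{osc}g+\frac1n\operatorname{Lip}g.$$

The second inequality holds for $n\ge m$ and uses Lemma A.1 (a). For a small $\varepsilon$ and then a large $n$, the operator $K$ contracts the seminorm $\operatorname{osc}+\varepsilon\operatorname{Lip}$. Therefore

$$\operatorname{osc}\mathbf E[g(\zeta_j)|\zeta_i]\le C\kappa^{j-i}\operatorname{Lip}g. \tag{B.1}$$

By approximation, the same bound holds for the $\frac12$-Hölder seminorm, with another $\kappa$. If $\Gamma$ is as in (b), the same differentiation shows that $\mathbf E[\Gamma|\zeta_{j-1}]$ has Lipschitz constant at most $C\sup|\Gamma|$. This proves (b).

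For (c), let $B=[k,l]$, and let $\mathbf E'$ refer to the chain of the first $l$ rods. Then

$$\mathbf E[u_j|u_{B^c}]=\frac{\mathbf E'[u_j\,g(\zeta_l)\,|\,\mathcal F_{k-1}]}{\mathbf E'[g(\zeta_l)\,|\,\mathcal F_{k-1}]}.$$

Here $g$ is the product of the factors $e^{-U}$ that straddle the cut at $l$ and of (A.1) to the power $\gamma/2$. If $l=N$, then $g=1$. The function $g$ is uniformly $\frac12$-Hölder, and the denominator is at least $c$ by (a). By (B.1), the ratio equals $\mathbf E'[u_j|\mathcal F_{k-1}]$ up to $O(\kappa^{l-j})$, and the latter has oscillation $O(\kappa^{j-k})$. The first error is absent if $l=N$, and the second if $k=1$. ∎

**Proof of Proposition 2.1:** Split the indices of a joint cumulant of the $u_i$ at their largest gap. By (b), cumulants of any fixed order decay exponentially in the diameter of their index set. So all derivatives of the functions whose limit defines $\Lambda$ are locally bounded, uniformly in $N$.

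The proof of (c) shows that $\mathbf Eu_j$ is determined, up to $O(\kappa^n)$, by the forces in $[j-n,j+n]$ whenever this window lies in $(m,N]$. For a constant force $\sigma$, we thus have

$$\mathbf Eu_j=p(\sigma)+O(\kappa^j+\kappa^{N-j})$$

for some function $p$. Hence $\Lambda$ exists, is smooth, and $\nabla\Lambda=p$. The error term has bounded second derivatives in $\sigma$. By interpolation, its first derivative is also exponentially small. This is (2.1) for constant forces. In general, we join $\eta$ to the constant force $\eta_j$ by a segment and use the bounds on the second and third cumulants.

Next, fix a unit vector $e$. Consider the martingale obtained by conditioning $e\cdot\sum u_j$ on successive blocks of $n$ rods. By (b), each increment is the conditionally centred block sum plus $O(1)$. By (a), the block sum is above $n/2$ with conditional probability at least $c^n$, and likewise below $-n/2$. For a fixed large $n$, this gives $\operatorname{Var}(e\cdot\sum u_j)\ge cN$. So $\nabla^2\Lambda$ is positive definite.

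Finally, $\Lambda$ differs by a bounded function from $\ln\int_{\mathbb S}e^{\sigma\cdot u}du$, whose Legendre transform is finite exactly on the open unit ball. The remaining claims follow by convex duality. ∎

## C The proof of Lemma 2.4

Fix $j$ and a unit vector $e$, and put $a=e\cdot(u_j-\mathbf Eu_j)$. We construct the vectors $\tau_{ij}e$, linearly in $e$.

Let $B_0=\{k_0,k_0+1\}$ contain $j$. Enlarge it to intervals $B_1\subset\dots\subset B_{N-2}=[1,N]$ by adding one site $i_p$ at a time, alternately on each side as long as possible. Let $\chi$ be the indicator of $\{|c_{k_0}|\le1/2\}$. The symbol $L_p$ denotes any bound of the form $C(p+2)^C$.

*Step 1: conditional densities.* Write $B_p=[k,l]$. Let $g_p$ be the probability density on $\mathbb S^{B_p}$ proportional to $D_{B_p}^{\gamma/2}$ times those factors $e^{\eta_i\cdot u_i}$ and $e^{-U}$ that involve only $B_p$. The density of $u_{B_p}$ given the other rods is $g_p\omega_p$. Here $\omega_p$ is proportional to the factors $e^{-U}$ that straddle the ends of $B_p$, times $\Theta^{\gamma/2}$, where

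$$\Theta=\frac{\det G}{D_{[1,k-1]}D_{B_p}D_{[l+1,N]}}=\frac{\det(G_{B_p}-\alpha E_{kk}-\alpha'E_{ll})}{D_{B_p}},$$

$$\alpha=\frac{c_{k-1}^2}{1+y_{k-1}},\qquad\alpha'=\frac{c_l^2}{1+z_{l+1}}.$$

The $E_{ii}$ are matrix units, and a missing side contributes $0$.

The function $\Theta$ is affine in each of $\alpha,\alpha'\in[0,1]$ and takes values in $[0,1]$. Cutting first at $k_0$, then at $k-1$ and at $l$, Lemma A.1 (c) gives $\Theta\ge\theta_{k_0}^2/(p+3)^2$. The proof of Lemma B.1 (a) also applies to $g_p$, so $\int\chi g_p\ge c$. With one more cut, which removes $i_p$, we obtain

$$\chi/L_p\le\omega_p\le L_p,\qquad1/L_p\le g_p/g_{p-1}\le L_p. \tag{C.1}$$

The function $\omega_p$ depends on the exterior only through the $m$ nearest rods on each side and through $(y_{k-1},z_{l+1})$. Changing these two numbers by at most $\delta$ changes $\omega_p$ by at most $L_p\sqrt\delta$.

*Step 2: moving one rod at a time.* Let $\rho$ be the density of $\nu_\eta$. Let $\pi_p$ be the marginal density of $u_{B_p}$ given $\chi=1$, so that $\pi_p\le L_p\chi g_p$. Define

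$$M_{-1}=a\rho,\qquad M_p=\pi_p\int a\rho\,du_{B_p}\quad(p\ge0).$$

Then $M_{N-2}=0$. By (C.1) and Lemma B.1 (c), $|M_p|\le C\kappa^p\rho$.

For $p\ge1$, the function $M_{p-1}-M_p$ has zero integral in the variable $u_{i_p}$. In that variable, set

$$\Phi_p=\nabla_{\mathbb S}(-\Delta_{\mathbb S})^{-1}(M_{p-1}-M_p),\qquad\tau_{i_pj}\,e=\Phi_p/\rho.$$

The operator $\nabla_{\mathbb S}(-\Delta_{\mathbb S})^{-1}$ is bounded on mean-zero functions in $L^\infty(\mathbb S)$.

Divide $M_{p-1}$, $M_p$ and $\rho$ by the marginal density of $u_{B_p^c}$. They become

$$\pi_{p-1}\int a\,g_p\omega_p\,du_{B_{p-1}},\qquad\pi_p\int a\,g_p\omega_p\,du_{B_p},\qquad g_p\omega_p.$$

By (C.1) and Lemma B.1 (c), the first two are at most $C\kappa^p\chi g_{p-1}$ in absolute value, and the third is at least $\chi g_{p-1}/L_p$. These bounds do not involve $u_{i_p}$, so $|\tau_{i_pj}|\le C\kappa^p$.

The same formulas show that a change $\delta$ in $(y_{k-1},z_{l+1})$ changes $\tau_{i_pj}$ by at most $L_p\sqrt\delta$. Taking the geometric mean of the two bounds, the change is at most

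$$C\kappa^p\delta^{1/4}. \tag{C.2}$$

*Step 3: the first two rods.* For $p=0$, the conditional density $\rho_0=g_0\omega_0$ is comparable to $\Theta^{\gamma/2}$. It may be arbitrarily small at collinear configurations, so the flux must vanish there.

Let $v=u_{k_0-1}$, or $v=u_3$ if $k_0=1$. Let $\varrho$ be the distance in $\mathbb S\times\mathbb S$ to the four points $(\pm v,\pm v)$. In Lemma A.1 (c) we may cut first at $k_0$, or first between $v$ and $B_0$. The two resulting bounds give $\Theta\ge c\varrho^2$. Also, $\sqrt\Theta$ is uniformly Lipschitz, because $\Theta$ is nonnegative with bounded $C^2$ norm. So, on the segment joining a point to the nearest of the four points, $\rho_0$ is at most $C$ times its value at that point.

Let $M$ be $M_{-1}-M_0$ divided by the exterior marginal. It has mean zero on $\mathbb S\times\mathbb S$, and $|M|\le C\rho_0$. We solve $-\operatorname{div}\Phi=M$ in two stages.

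1. Near each of the four points, integrate $M$ along geodesic rays. This gives a radial solution bounded by $C\varrho\rho_0$. Cut it off between $\varrho=1/2$ and $\varrho=1$.
2. The remaining source is bounded, has mean zero, and vanishes for $\varrho\le1/2$. The set $\{\varrho>1/4\}$ is connected, since the dimension is at least two. Bogovskii's operator [12, Section III.3], used in finitely many charts, gives a solution supported in this set. Its kernel has an integrable singularity, so it is bounded on $L^\infty$.

The map $M\mapsto\Phi$ is linear and bounded on $L^\infty$. By rotation, it can be chosen measurably in $v$ and with uniform bounds.

Define $(\tau_{ij}e)_{i\in B_0}=\Phi/\rho_0$. This vector is bounded by $C\varrho$. A change $\delta$ in $(y_{k-1},z_{l+1})$ changes $\Phi$ and $\rho_0$ by $O(\sqrt\delta)$. It therefore changes $\Phi/\rho_0$ by at most $C\min(\varrho,\sqrt\delta/\varrho)$. So (C.2) also holds for $p=0$.

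Summing the divergence equations over all $p$ proves (i). Summing up to the largest $p$ with $B_p\subset(j-n,j+n]$ proves the identity in (ii), with $e\cdot R_{j,n}=M_p/\rho$.

*Step 4: locality.* Let $\xi_j$ be a component of $\sum_{i\in I}\tau_{ij}e$, for any set $I$. Let $\xi_j^{(n)}$ be obtained from $\xi_j$ by giving fixed values to the rods outside $[j-n,j+n]$. Terms with $p>n/4$ contribute $O(\kappa^n)$. For the others we use (C.2) and Lemma A.1 (a). This gives

$$|\xi_j-\xi_j^{(n)}|+|\xi_j^{(2n)}-\xi_j^{(n)}|\le C\kappa^n+C\min(1/n,\Pi_-+\Pi_+)^{1/4}. \tag{C.3}$$

Here $\Pi_\pm$ is the product of the $c_i^2$ over the pairs of rods at distance between $n/2$ and $n$ from $j$ on the corresponding side. It is replaced by $0$ if the window reaches that end of the chain.

The right side of (C.3) is at most $Cn^{-1/4}$, which completes the proof of (ii). By Lemma B.1 (a), its conditional mean given $\mathcal F_{j-n}$ is at most $C\kappa^n$.

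*Step 5: concentration.* For each $j$, take $e$ in the direction of $\psi_j$. We claim that $\sum_j|\psi_j|(\xi_j^{(2n)}-\xi_j^{(n)})$ is sub-Gaussian with parameter $Cn^{-1/4}(\sum|\psi_j|^2)^{1/2}$.

Group the indices $j$ into blocks of length $n$, and split the blocks into seven classes by taking every seventh one. In one class, the block sums $\Xi_1,\Xi_2,\dots$ depend on sets of rods that are at least $n$ apart. Let $\mathcal G_\alpha$ be generated by the rods up to the last one on which $\Xi_\alpha$ depends, and let $\mathcal G_0$ be trivial. Put

$$K_\alpha=n^{-1/4}\sum_{j\in\text{block }\alpha}|\psi_j|,\qquad K'_\alpha=\sum_{\alpha'\ge\alpha}\kappa^{(\alpha'-\alpha)/2}K_{\alpha'}.$$

Then $\sum(K'_\alpha)^2\le Cn^{1/2}\sum|\psi_j|^2$. Let $\Delta_\alpha$ be the martingale increments of $\sum\Xi_\alpha$ in this filtration. By Step 4 and Lemma B.1 (b),

$$|\Delta_\alpha|\le CK'_\alpha,\qquad\mathbf E\big[\,|\Delta_\alpha|\,\big|\,\mathcal G_{\alpha-1}\big]\le Ce^{-cn}K'_\alpha .$$

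Any centred variable with $|\Delta|\le K$ and $\mathbf E|\Delta|\le Ce^{-cn}K$ satisfies $\mathbf Ee^{\lambda\Delta}\le e^{C\lambda^2K^2/n}$. Indeed, if $|\lambda|K\ge cn/2$, the bound $e^{|\lambda|K}$ suffices. Otherwise, we use $\mathbf Ee^{\lambda\Delta}\le1+\lambda^2e^{|\lambda|K}\,\mathbf E\Delta^2$. Applying this conditionally to the successive increments proves the claim.

The same argument with $n=1$ treats $\sum|\psi_j|\xi_j^{(1)}$ and $\sum\psi_j\cdot u_j$. Sub-Gaussian parameters are subadditive by Hölder's inequality, and $\sum n^{-1/4}$ converges over the powers of two. This proves (iii). ∎
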